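# A faster strongly polynomial algorithm for the minimum cost flow problem on dense networks

Claude

*Autonomous unpublished manuscript*

We give a randomized strongly polynomial algorithm for the minimum cost flow problem with arbitrary real costs, capacities and supplies. On a network with $n$ nodes and $m$ arcs, where $n\le m=O(n^2)$, it finds an optimum flow in $n^{5/2+o(1)}\sqrt m$ expected arithmetic operations. On dense networks this is $n^{3.5+o(1)}$, compared with $O(n^4\log n)$ for Orlin's algorithm of 1988. The improvement is polynomial whenever $m\ge n^{5/3+\gamma}$ for a fixed $\gamma>0$. The algorithm rests on two bounds for scaling: only $O(n)$ capacity scales need to be visited, and each resulting subproblem needs only $O(n\log n)$ cost scales in expectation. Random sampling then makes a subproblem sparse unless it leads to many contractions.

*Key words:* Minimum cost flow, strongly polynomial algorithm, scaling, approximate optimality, random sampling.

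## 1. Introduction

This paper concerns the *minimum cost flow problem*. We are given a directed network $G=(N,A)$ with $n$ nodes and $m$ arcs. Each arc $a$ has a real cost $c_a$ and a finite capacity $u_a>0$, and the nodes have real supplies $b_i$ that sum to zero. The problem is the linear program

$$\text{Minimize}\quad \sum_{a\in A}c_ax_a \tag{1a}$$

$$\text{subject to}\quad \sum_{a\text{ leaving }i}x_a-\sum_{a\text{ entering }i}x_a=b_i\quad\text{for all }i\in N, \tag{1b}$$

$$0\le x_a\le u_a\quad\text{for all }a\in A. \tag{1c}$$

We assume that $n\le m=O(n^2)$. Time is measured in arithmetic operations and comparisons, and $\widehat O(\cdot)$ hides a factor $n^{o(1)}$. An algorithm is *strongly polynomial* if its time is polynomial in $n$ and $m$ and, on rational input, its numbers have polynomial length.

Orlin and Ahuja (1992) solved the assignment problem, a special case of (1), by cost scaling. They also showed that a binary search can be driven by single scaling phases, so that the minimum mean cycle problem takes no longer. Their bounds beat the strongly polynomial bounds of the time under the *similarity assumption* that the data are integers of size $n^{O(1)}$. Their comparison raises the question of how much of the advantage of scaling remains without that assumption.

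For problem (1) the gap has become wide. Under similarity it is solvable in $m^{1+o(1)}$ time (Chen et al., 2022; van den Brand et al., 2023). For arbitrary data, the first strongly polynomial algorithm was found by Tardos (1985). Others were given by Fujishige (1986), Galil and Tardos (1988), and Goldberg and Tarjan (1989). The algorithm of Orlin (1993), announced in 1988, takes $O(m\log n\,(m+n\log n))$ time. To our knowledge, no polynomial improvement of that bound has appeared for any density when both costs and capacities are arbitrary. There has been recent progress on special cases: shortest paths with real lengths (Khanna and Song, 2026; Li et al., 2026; Hair et al., 2026), and structured maximum flow problems (Dadush et al., 2026).

We solve (1) in $\widehat O(n^{5/2}\sqrt m)$ expected time, which saves a factor $n^{1/2-o(1)}$ on dense networks. The usual analyses charge each scale of the data to an arc, and so allow about $m$ scales. As in Orlin and Ahuja's method, we use binary search with tests much cheaper than an exact solution. Here the search locates the next scale at which work is needed. There are three steps.

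First, we treat real costs with small integer capacities. We measure costs against a spanning forest and go directly to the scale at which that forest stops giving good node potentials. For a random forest, $O(n\log n)$ scales suffice in expectation.

Second, we treat real capacities. We predict the optimum flow by solving a problem on $O(n)$ arcs. Either the prediction carries us past the capacities of $n$ arcs, or its error reveals an arc that can be contracted. This leaves $O(n)$ capacity scales.

These two steps alone give $\widehat O(n^2m)$ time, which is no improvement. The third step uses the fact that, at an average capacity scale, only $O(1)$ of the arcs with very large capacity move appreciably. We find them by sampling and reweighting.

Several ingredients are borrowed. Rounding costs and fixing arcs is due to Tardos (1985). Rounding capacities and contracting arcs follows Fujishige (1986) and Orlin (1993). The count in Lemma 5 adapts the sampling argument of Karger, Klein and Tarjan (1995). The reweighting scheme is that of Clarkson (1995), with the ε-net argument of Haussler and Welzl (1987).

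The algorithm gives no improvement when $m\le n^{5/3}$, nor for the assignment problem itself. It calls an almost-linear flow solver and is not intended to be practical.

## 2. Exact and approximate optimality

A *flow* is a vector satisfying (1b) and (1c). Its *residual network* $G(x)$ contains each arc $a$ with $x_a<u_a$, with cost $c_a$ and capacity $u_a-x_a$. It also contains the reversal of each arc with $x_a>0$, with cost $-c_a$ and capacity $x_a$. Given node potentials $\pi$, the *reduced cost* of $a=(i,j)$ is $\bar c_a=c_a-\pi(i)+\pi(j)$. For $t\ge0$, a flow is *$t$-optimal* with respect to $\bar c$ if it satisfies the following condition:

(C1) $x_a=0$ whenever $\bar c_a>t$, and $x_a=u_a$ whenever $\bar c_a<-t$.

A flow is optimum if and only if it is 0-optimal for some potentials, which we then call *optimum potentials*. Equivalently, $G(x)$ has no negative cycle. The difference of two flows is a sum of cycle flows that is *conformal*, meaning that no two of them use an arc in opposite directions. See Ahuja et al. (1993) for these facts.

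We use three published algorithms.

(A1) An optimum flow and optimum potentials on $O(n)$ arcs with real data can be found in $O(n^2\log^2n)$ time (Orlin, 1993).

(A2) On at most $\mu$ arcs, $\mu\ge n$, with integer data of size $n^{O(1)}$, one can test feasibility and find an integer optimum flow and optimum potentials in $\widehat O(\mu)$ time (Chen et al., 2022; van den Brand et al., 2023; for the potentials, Bernstein et al., 2022).

(A3) In $\widehat O(n^2)$ time one can decide whether a network with real costs has a negative cycle and, if it has none, find potentials that make all reduced costs nonnegative (Khanna and Song, 2026; Li et al., 2026).

Some of these guarantees hold with high probability, and our analysis treats them as certain. To remove errors, we stop a run that exceeds a constant multiple of its time bound, check its answer in $O(nm)$ time by the Bellman–Ford algorithm, and repeat if necessary.

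In the rest of this section and in Section 4, the instance is prepared in two ways.

First, choose a root node and join it to every other node by an *artificial* arc in each direction. These arcs have cost $1+\sum|c_a|$ and capacity $\sum|b_i|+\sum u_a$. Any values within the bounds on the *ordinary* arcs now extend to a flow. The original problem is feasible exactly when an optimum flow uses no artificial arc. From now on $m$ includes the artificial arcs, and $m\ge4$.

Second, add $2^k\eta$ to the cost of the $k$th arc, where $\eta$ is a positive infinitesimal. Costs and potentials become pairs of reals, ordered lexicographically. The second components have $O(m)$ bits, as the strongly polynomial model permits. A routine for real costs handles such pairs in two calls. The first call uses the first components. The second uses the second components on the arcs of zero reduced cost, with all other arcs held fixed.

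Every cycle of the underlying undirected network now has nonzero cost, with arcs signed by direction. Hence the optimum flow $x^*$ is unique. Moreover, the *interior* arcs, those with $0<x_a^*<u_a$, form a forest.

We write $\|\cdot\|$ for the maximum norm. An arc of $G(y)$ *points toward* $x^*$ if a small flow along it brings $y_a$ closer to $x^*_a$.

**Lemma 1.** *Let $y$ be a flow and $X\subseteq A$. Suppose that every negative cycle of $G(y)$ whose arcs all point toward $x^*$ uses an arc of $X$ or its reversal. Then $\|y-x^*\|\le\sum_{a\in X}|y_a-x_a^*|$.*

**Proof.** Decompose $x^*-y$ conformally into cycle flows. The reversal of each cycle lies in $G(x^*)$, so each cycle is negative and therefore meets $X$. The sum of their flow values is thus at most $\sum_{a\in X}|y_a-x_a^*|$. This sum bounds every coordinate of $x^*-y$. □

Let $\beta(y)$ be the largest amount that can be sent around a single negative cycle of $G(y)$, with $\beta(y)=0$ if there is no such cycle. Binary search over the residual capacities, using (A3), computes $\beta(y)$ in $\widehat O(n^2)$ time.

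**Lemma 2.** *Every flow $y$ satisfies $\beta(y)\le\|y-x^*\|\le m\beta(y)$.*

**Proof.** A cycle of $G(y)$ whose capacities all exceed $\|y-x^*\|$ also lies in $G(x^*)$, so it is not negative. For the second inequality, apply Lemma 1 with $X=\{a:|y_a-x_a^*|\le\beta(y)\}$. □

To *contract* an interior arc, we pass to reduced costs under which it has cost zero, merge its ends, and add their supplies.

**Observation 1.** The restriction of $x^*$ is the unique optimum flow after a contraction. Indeed, an interior arc can be used in either direction, so every residual cycle of the restriction lifts to a cycle of $G(x^*)$ with the same cost. An arc that becomes a loop has $x_a^*=0$ if its cost is positive, and $x_a^*=u_a$ otherwise. We record that value and delete the loop. The contracted arcs form a forest, so their flows follow from (1b) once all other flows are known.

The symbols $n$ and $m$ keep their original values after contractions.

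## 3. Real costs and small capacities

In this section we consider a feasible instance with at most $\mu$ arcs, where $n\le\mu=O(n^2)$. Costs are real, while capacities and supplies are integers of size $n^{O(1)}$. Flows are integer unless stated otherwise, and the optimum need not be unique. Let $U\ge1$ bound the capacities, let $H=2\mu U$, and let $v^*$ be the optimum cost.

The algorithm keeps a flow $x$ and a set $E$ of *free* arcs. To *fix* an arc is to remove it from $E$. A flow is *admissible* if it agrees with $x$ outside $E$, and condition (C1) is imposed on free arcs only. The arcs receive a random order once, at the start. For $S\subseteq A$, let $T(S)$ be the minimum spanning forest of $S$ under this order, with directions ignored.

```
algorithm small-capacity;
begin
  let x be any flow, E := A, and order the arcs at random;
  repeat
    (i)   fix every arc on which all admissible flows agree;
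    (ii)  compute reduced costs c̄ that vanish on T(E);
    (iii) find the least t in {0} ∪ {|c̄(a)| : a ∈ E} for which some
          admissible flow is t-optimal, and let x be such a flow;
          if t = 0 then return x;
    (iv)  fix every arc with |c̄(a)| > Ht;
    (v)   ε := t/(nH³);
          let x be an optimum admissible flow for the costs ⌊c̄/ε⌋,
          and let p be optimum potentials for that problem;
    (vi)  let c′ be c̄ reduced by the potentials εp;
          fix every arc with |c′(a)| > Hε;
end;
```

Each iteration takes $\widehat O(\mu)$ time. Step (iii) is a binary search with feasibility tests. In step (v) the costs of the free arcs are integers of magnitude at most $nH^4$. They can be found by binary search, and (A2) applies.

For step (i), compute the strong components of the residual network of the free arcs. Arcs between components are constant. Every remaining arc that is at a bound lies on a residual cycle. Averaging therefore gives a fractional admissible flow strictly between the bounds on all remaining arcs. Among those arcs, the constant ones are then exactly the bridges. By integrality of the flow polytope, the same holds for integer flows.

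Let $t_j$ and $\varepsilon_j$ be the values in iteration $j$, and let $E_j$ be the free set after its step (i). For $\tau\ge0$, let $S(\tau)$ be the set of arcs on which some two flows of cost at most $v^*+\tau$ differ. The sets $S(\tau)$ are nested and do not depend on the random order.

**Lemma 3.** *Every optimum flow remains admissible. Furthermore, whenever the quantities are defined,*

$$\varepsilon_{j+1}\le\varepsilon_j/H^2\qquad\text{and}\qquad E_{j+2}\subseteq S(\varepsilon_j)\subseteq E_{j+1}.$$

**Proof.** After iteration $j$, every free arc has $|c'_a|\le H\varepsilon_j$. In the next iteration, each nonzero $\bar c_a$ on a free arc is the cost of a cycle of at most $n$ free arcs. Hence $t_{j+1}\le nH\varepsilon_j$, which gives the first inequality.

Suppose that $x$ is $\tau$-optimal, and that an admissible flow $x'$ differs from $x$ on an arc whose reduced cost exceeds $H\tau$ in magnitude. That arc contributes more than $H\tau$ to $cx'-cx$. Every other arc contributes at least $-U\tau$. Thus

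$$cx'>cx+H\tau-\mu U\tau\ge v^*+\tau .$$

This applies to step (iv) with $\tau=t$. It applies to step (vi) with $\tau=\varepsilon$, since rounding changes each cost by less than $\varepsilon$. All values of $\tau$ used through iteration $j$ are at least $\varepsilon_j$. So every flow of cost at most $v^*+\varepsilon_j$ is still admissible after that iteration. This proves the first assertion, and also $S(\varepsilon_j)\subseteq E_{j+1}$.

After iteration $j+1$, the costs of two admissible flows differ by at most $\mu UH\varepsilon_{j+1}\le\varepsilon_j$, and one admissible flow is optimum. Each arc of $E_{j+2}$ takes two values on these flows, so it belongs to $S(\varepsilon_j)$. □

**Lemma 4.** *If iteration $j$ reaches step (vi), then that step fixes an arc of $T(E_j)$.*

**Proof.** Step (iv) fixes no arc of the forest, because $\bar c$ vanishes there. Suppose that step (vi) fixes none either. Then $|c'_a-\bar c_a|\le H\varepsilon$ on the forest. Since $c'-\bar c$ is a potential difference, $|c'_a-\bar c_a|\le(n-1)H\varepsilon$ on all of $E_j$.

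Consider $a\in E_j$ with $|\bar c_a|\ge t=nH^3\varepsilon$. Then $c'_a$ has the sign of $\bar c_a$, and $|c'_a|>\varepsilon$. The flow found in step (v) therefore places $a$ at the bound prescribed by that sign. This is also true if $a$ was fixed in step (iv). So the flow passes the test in step (iii) for the next candidate below $t$, a contradiction. □

**Lemma 5.** *The expected number of iterations is $O(n\log n)$.*

**Proof.** List the arcs, independently of the random order, so that every $S(\tau)$ is a prefix of the list. Call $a$ a *record* if $a\in T(P)$, where $P$ is the prefix ending at $a$. Every arc of $T(S(\tau))$ is a record.

Suppose that iteration $j+2$ reaches step (vi). By Lemma 3,

$$S(\varepsilon_j)\supseteq E_{j+2}\supseteq E_{j+3}\supseteq S(\varepsilon_{j+2}).$$

If $T(S(\varepsilon_j))$ were contained in $S(\varepsilon_{j+2})$, it would equal $T(E_{j+2})$ and lie in $E_{j+3}$, contrary to Lemma 4. Hence $S(\varepsilon_j)\setminus S(\varepsilon_{j+2})$ contains a record. The number of iterations is therefore at most three plus twice the number of records.

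To count records, generate the random order by independent uniform labels in $[0,1]$. For $q\le1/2$, call an arc *$q$-open* if its ends are not connected by arcs that precede it in the list and have labels at most $q$. This event is independent of the arc's own label. The $q$-open arcs with labels at most $q$ form a forest. So the expected number of $q$-open arcs with labels in $(q,2q]$ is also at most $n-1$.

Every record with a label in $(q,2q]$ is $q$-open. Sum over $q=2^{-1},\dots,2^{-\lceil\log_2\mu\rceil}$. At most one arc has a smaller label in expectation, and the bound follows. □

The returned flow is optimum among admissible flows, and hence optimum by Lemma 3. One call to (A3) supplies potentials. We have proved the following.

**Theorem 1.** *A feasible instance with real costs, at most $\mu$ arcs ($n\le\mu=O(n^2)$), and integer capacities and supplies of size $n^{O(1)}$ can be solved, with optimum potentials, in $\widehat O(n\mu)$ expected time.* □

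## 4. The minimum cost flow algorithm

We return to the prepared instance of Section 2. The *slack* of arc $a$ in a vector $x$ is $\min\{x_a,u_a-x_a\}$. Each phase begins with a vector $0\le x\le u$ and a number $\Delta>0$ satisfying the following condition:

(C2) $\|x-x^*\|\le\Delta$, and every arc has slack at most $\Delta$ in $x$.

An ordinary arc is *large* if $u_a\ge m^4\Delta$. All other arcs, including the artificial ones, are *small*. If a large arc is near its upper bound, we reverse it by substituting $u_a-x_a$ for $x_a$. We may therefore assume that $x_a^*\le2\Delta$ for every large arc.

```
algorithm minimum-cost-flow;
begin
  x := 0 and Δ := the largest capacity;
  repeat
    y := predict;
    β := β(y);
    if β = 0 then undo the contractions and return the flow;
    δ := β/m⁸;
    x := refine;
    Δ := m²δ;
    contract every arc whose slack in x exceeds Δ, and delete loops;
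end;
```

We shall show that *refine* returns a flow within $m^2\delta$ of $x^*$. Consequently only interior arcs are contracted, and (C2) is preserved. On termination, $y=x^*$ by Lemma 2.

### 4.1. *Procedure predict*

```
procedure predict;
begin
  let W consist of the artificial arcs and the n small ordinary arcs
    of greatest capacity (all of them, if there are fewer);
  hold each large arc at 0, and each small arc outside W at its value in x;
  return a cheapest flow y with these values outside W;
end;
```

The artificial arcs make this problem feasible. Since $|W|\le3n$, algorithm (A1) solves it in $\widehat O(n^2)$ time. No negative cycle of $G(y)$ lies within $W$, so Lemmas 1 and 2 give

$$\beta\le\|y-x^*\|\le\sum_{a\notin W}|y_a-x_a^*|\le2m\Delta. \tag{2}$$

The next value $\Delta'$ of $\Delta$ therefore satisfies

$$\Delta'=m^2\delta=\beta/m^6\le\Delta/m^4. \tag{3}$$

In particular, a large arc stays large for as long as it exists.

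### 4.2. *Procedure refine*

Let $Q=m^9$. By Lemma 2, $\|y-x^*\|\le m\beta=Q\delta$. For a set $R$ of large arcs, let $P(R)$ be the problem of finding a cheapest integer circulation $z$ subject to

$$0\le y_a+\delta z_a\le u_a\ \text{ and }\ |z_a|\le Q\quad\text{for small }a, \tag{4a}$$

$$0\le z_a\le mQ+1\quad\text{for }a\in R, \tag{4b}$$

$$z_a=0\quad\text{for large }a\notin R. \tag{4c}$$

The zero circulation is feasible. For any feasible $z$, the vector $y+\delta z$ is a flow, because (2) gives $(mQ+1)\delta\le2m^2\beta\le m^4\Delta$.

Let $K$ be the number of small arcs with $u_a\ge\delta$. All other small arcs have $z_a=0$ and can be omitted. After rounding the bounds inward and shifting the lower bounds to zero, Theorem 1 solves $P(R)$ in $\widehat O(n(n+K+|R|))$ expected time.

We say that potentials *violate* a large arc if they give it negative reduced cost. Define

$$B=\{a\text{ large}:x_a^*>\delta\}\qquad\text{and}\qquad d=|B|.$$

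The algorithm knows neither $B$ nor $d$.

**Lemma 6.** *Let $z$ and $\pi$ be an optimum solution and optimum potentials of $P(R)$, and let $x'=y+\delta z$.*

(a) *The potentials $\pi$ violate no arc of $R$.*

(b) *If they violate no arc of $B$, then $\|x'-x^*\|\le m\delta$.*

**Proof.** (a) A directed cycle of large arcs lies in $G(x^*)$, so its cost is positive. No such cycle occurs in a conformal decomposition of $z$, since removing it would preserve (4) and lower the cost. Every cycle of the decomposition thus uses a small arc, and their values sum to at most $mQ$. No upper bound in (4b) is attained, and (a) follows from complementary slackness.

(b) Take a negative cycle of $G(x')$ whose arcs point toward $x^*$. It traverses some arc $a$ in a direction of negative reduced cost. This arc is not in $R$: an arc of $R$ has nonnegative reduced cost, and has zero reduced cost if it carries flow.

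If $a$ is large, then $x'_a=0$, so $a$ is traversed forward and is violated. Thus $a\notin B$, and $|x'_a-x_a^*|\le\delta$.

If $a$ is small, then by complementary slackness, moving $z_a$ one unit in the direction of traversal would break (4a). The interval $[0,u_a]\cap[y_a-Q\delta,\,y_a+Q\delta]$ contains both $x'_a$ and $x_a^*$. Hence $|x'_a-x_a^*|<\delta$.

Now apply Lemma 1 with $X=\{a:|x'_a-x_a^*|\le\delta\}$. □

Call $x'$ *acceptable* if $\beta(x')\le m\delta$. By Lemma 2, an acceptable flow lies within $m^2\delta$ of $x^*$, as required. By Lemmas 2 and 6, if $x'$ is not acceptable then $\pi$ violates an arc of $B$. In particular, $x'$ is acceptable when $R$ contains every large arc.

Set $D=\lceil\sqrt{m/n}\,\rceil$.

```
procedure refine;
begin
  for k := 1, 2, 4, ... while k ≤ D do
  begin
    give every large arc weight 1;
    while fewer than 6k ln m doublings have been made for this k do
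    begin
      draw ⌈10kn ln m⌉ large arcs independently, with probabilities
        proportional to their weights, and let R be the set drawn;
      solve P(R), obtaining z and π;
      if y + δz is acceptable then return y + δz;
      let V be the set of large arcs violated by π;
      if V has at most 1/(2k) of the total weight then
        double the weight of every arc in V;
    end;
  end;
  solve P(R) with R the set of all large arcs, and return y + δz;
end;
```

If there are no large arcs, then $R$ is empty and the first trial succeeds.

**Lemma 7.** *For each $k$, the expected number of trials is $O(k\log m)$. If $k\ge d$, the procedure returns before leaving this value of $k$.*

**Proof.** An arrangement of at most $m$ hyperplanes in $\mathbb R^n$ has at most $(2m+1)^n$ sign vectors. A violated set is determined by the signs of the two components of the reduced costs. So at most $(2m+1)^{2n}\le m^{4n}$ sets can occur as $V$.

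A fixed set with more than $1/(2k)$ of the weight is missed by the sample with probability at most $e^{-5n\ln m}=m^{-5n}$. With probability at least $1/2$, the sample therefore meets every possible violated set of such weight. By Lemma 6(a), it does not meet $V$. Hence each trial either returns or makes a doubling with probability at least $1/2$. This proves the first assertion.

Now let $k\ge d$. If $d=0$, the first trial succeeds. Otherwise every doubling affects an arc of $B$. After $J$ doublings, some arc of $B$ has weight at least $2^{J/k}$, while the total weight is at most $me^{J/(2k)}$. Thus

$$J\le\frac{k\ln m}{\ln2-\tfrac12}<6k\ln m,$$

and the limit on doublings is never reached. □

A trial takes $\widehat O(n(K+kn))$ expected time, including the test for acceptability. Only values $k\le\min\{D,2d+1\}$ are used. All trials of a phase together therefore take expected time

$$\widehat O\big(DnK+Dn^2(d+1)\big). \tag{5}$$

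The last line of *refine* takes $\widehat O(nm)$ expected time, and it is reached only if $d>D/2$.

### 4.3. *The running time*

**Lemma 8.** *The algorithm performs at most $n+m/n=O(n)$ phases.*

**Proof.** At most $n-1$ phases contract an arc. Consider a phase that neither contracts an arc nor terminates. Every arc then has slack at most $\Delta'$ in the refined flow, and hence at most $2\Delta'$ in $x^*$. A large arc has $x_a^*\le2\Delta\le u_a/2$, so $|y_a-x_a^*|=x_a^*\le2\Delta'$.

Let $\lambda$ be the greatest capacity of a small arc outside $W$, or zero if there is none. By (2),

$$\beta\le m\max\{2\Delta',\lambda\}.$$

Since $\beta=m^6\Delta'$, we obtain $\lambda\ge m^5\Delta'>0$. Thus $W$ contains $n$ small ordinary arcs, each of capacity at least $\lambda$, and all of them are large in the next phase. This happens at most $m/n$ times. □

We use the subscript $j$ for the quantities of phase $j$.

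**Lemma 9.** *In every run, $\sum_j d_j\le2n$ and $\sum_jK_j=O(n^2)$.*

**Proof.** An arc of $B_j$ is interior, with slack greater than $\delta_j$ in $x^*$. By (3), $\Delta_{j+2}\le\Delta_{j+1}/m^4=\delta_j/m^2$. Unless the algorithm has terminated, the arc is therefore contracted by the end of phase $j+1$. Each of the at most $n-1$ interior arcs is thus counted at most twice.

An ordinary arc counted in $K_j$ has

$$u_a\ge\delta_j=\Delta_{j+1}/m^2\ge m^6\Delta_{j+3}.$$

By phase $j+3$ it is large or has disappeared, so it is counted at most three times. The artificial arcs contribute at most $2n$ per phase. By Lemma 8 the total is $3m+O(n^2)=O(n^2)$. □

**Theorem 2.** *For $n\le m=O(n^2)$, the minimum cost flow problem with arbitrary real costs, capacities and supplies has a randomized strongly polynomial algorithm with expected running time $n^{5/2+o(1)}\sqrt m$. The algorithm always returns an optimum flow or correctly reports infeasibility.*

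**Proof.** Correctness was shown above. The work outside *refine* takes $\widehat O(n^2)$ time per phase, and so $\widehat O(n^3)$ in all. By (5) and Lemmas 8 and 9, the trials take $\widehat O(Dn^3)$ expected time. By Lemma 9, at most $4n/D$ phases reach the last line of *refine*. The total expected time is

$$\widehat O\big(Dn^3+n^2m/D\big)=\widehat O\big(n^{5/2}\sqrt m\big).$$

It remains to bound the lengths of the numbers on rational input. The flow found by *predict* is a vertex of its feasible region, so its entries are sums and differences of the data of that problem. Each of the $O(n)$ phases then multiplies the common denominator of the flows by at most $m^8$. In Section 3, each $\bar c_a$ is a signed sum of the given costs, so lengths do not accumulate over iterations. The sampling weights have $O(D\log m)$ bits. All numbers therefore have polynomial length. □

We end with a consequence of Lemma 8. Suppose that *refine* always goes directly to its last line. Then problem (1) is reduced, with $\widehat O(n^3)$ additional work, to $O(n)$ problems with real costs and polynomially bounded integer capacities. An $\widehat O(n^2)$ algorithm for those problems would therefore solve (1) in $\widehat O(n^3)$ time. Up to a factor $n^{o(1)}$, that is the time the Hungarian method takes for the assignment problem alone.
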